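# Feasible Regions with Exact D.C. Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *optimal d.c. bound* for minimizing a quadratic $f$ over a convex body $K\subset\Re^n$ is the best bound obtainable by splitting $f$ into a convex and a concave quadratic and minimizing each over $K$. We determine the bodies on which this bound has no gap, without assuming any smoothness. For $n\geqslant3$ the bound is exact for every $f$ if and only if $K$ is an ellipsoid. For $n=2$ it is exact for every $f$ if and only if $K$ is an oval of elliptic type, which for smooth ovals means that the affine curvature is nonnegative. More generally, for each indefinite inertia of the Hessian we find all bodies on which the bound is exact for every objective of that inertia. With one negative eigenvalue they are the bodies whose planar projections are all of elliptic type, and with two or more they are the ellipsoids. One consequence is a converse of the S-lemma. For $n\geqslant3$, no finite or infinite family of convex quadratic inequalities describing a convex body other than an ellipsoid has a Shor relaxation that is exact for all quadratic objectives.

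## 1. Introduction

Let $K\subset\Re^n$ be a convex body, that is, a compact convex set with nonempty interior, and consider the problem

$$\begin{aligned}\mathrm{QPK}:\quad\min\quad&f(x)\\ \text{s.t.}\quad&x\in K,\end{aligned}$$

where $f$ is a quadratic. Every representation of $f$ as a difference of convex quadratics gives a lower bound for QPK. The best of these is the *optimal d.c. bound*

$$v_{\mathrm{DC}}(f,K)=\sup\Big\{\min_K g+\min_K(-h)\ \Big|\ f=g-h,\ \ g,h\text{ convex quadratics}\Big\}.\tag{1}$$

We say that $K$ is *exact for $f$* if $v_{\mathrm{DC}}(f,K)=\min_Kf$, and that $K$ is *exact* if this holds for all $f$. Every body is exact for convex and for concave objectives.

Bomze [7] proposed bounds of this kind for the simplex. Anstreicher and Burer [1] expressed (1) as a semidefinite program for simplices and for polytopes with known vertices. They proved that it is dominated by a copositive bound, and exhibited a gap on a triangle. Bomze, Locatelli and Tardella [8] compare many further bounds on the simplex, and Ao and Xia [2] recently settled the comparison with the Lovász number that was left open in [1]. These papers fix the feasible region and compare different bounds. Here we fix the bound and ask which feasible regions are exact.

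The S-lemma [11] implies that ellipsoids are exact. More generally, exactness of the Shor relaxation for all objectives is related to rank-one generated cones. Such cones are characterized by Blekherman, Sinn and Velasco [5] for systems of equations, and by Argue, Kılınç-Karzan and Wang [3] for two inequalities. Our question turns out to concern the infinite system of *all* convex quadratic inequalities valid on $K$, which these characterizations do not cover.

The answer involves a notion from affine differential geometry. An *oval* is a planar convex body bounded by a $C^2$ curve of positive curvature. Let $\kappa(z)$ be the curvature at the point with outer normal $z$, and put

$$p(z)=\|z\|\,\kappa(z)^{1/3},\qquad p(0)=0.\tag{2}$$

A planar body is *of elliptic type* if it is an oval and $p$ is convex on $\Re^2$. For smooth ovals this says that the affine curvature is nonnegative [4]. The relation between this condition and the position of an oval relative to conics goes back to Böhmer [6], and Leichtweiß [9] studies convex curves supported by parabolas. We also use the idea of the Maschke–Pick–Berwald theorem [4,10], which identifies quadrics among smooth surfaces by the vanishing of a cubic form. Since our bodies are not assumed to be smooth, we prove the versions of these facts that we need.

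In Section 2 we identify (1) with a Shor relaxation, and reduce exactness for objectives with one negative eigenvalue to a property of chords. In Section 3 we show that for $n\geqslant2$ exactness forces a positively curved $C^{2,1}$ boundary. In Section 4 we prove that $K$ is exact for all objectives with one negative eigenvalue if and only if its planar projections are of elliptic type. This settles the case $n=2$. In Section 5 we prove that only ellipsoids are exact for all objectives of a given indefinite inertia with two or more negative eigenvalues. The final section contains examples. All of our results concern the value of the bound, not the cost of computing it.

**Notation.** A quadratic is a polynomial of degree at most two. It has *inertia* $(n_+,n_-)$ if its Hessian has exactly $n_+$ positive and $n_-$ negative eigenvalues. For symmetric matrices, $A\succeq B$ is the semidefinite order and $A\bullet B=\operatorname{tr}(AB)$. The support function of $K$ is $\sigma_K(z)=\max_{x\in K}z^Tx$, and $x_0$ is a fixed interior point of $K$. A function is $C^{k,1}$ if its derivatives of order $k$ are Lipschitz. Subscripts $i,j,k,l$ on the functions $\phi,\psi,\lambda$ denote partial derivatives.

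## 2. D.C. Bounds and Concave Minorants

In [1] the objective is a form $x^TQx$, the feasible set has an affine hull $\{x\mid Ax=b\}$ with $b\neq0$, and $g,h$ are positive semidefinite forms. The resulting bound equals (1), computed within the affine hull. To see this, perturb the quadratics in (1) to be strictly convex there, and represent them by matrices with difference $Q$. Adding a large multiple of $A^TA$ to both matrices makes them positive semidefinite and adds the same constant to $g$ and $h$.

Let $\mathcal C(K)$ be the cone of concave quadratics that are nonnegative on $K$. There is a $\delta>0$ such that for every $x\in K$ we can write $x_0=\delta x+(1-\delta)x'$ with $x'\in K$. Hence $0\leqslant c\leqslant c(x_0)/\delta$ on $K$ for all $c\in\mathcal C(K)$. Two consequences will be used repeatedly. A nonzero member of $\mathcal C(K)$ is positive on the interior of $K$, and a subset of $\mathcal C(K)$ that is bounded at one interior point has bounded coefficients.

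We associate two problems with this cone. The first is

$$\begin{aligned}\mathrm{DQPK}:\quad\max\quad&\gamma\\ \text{s.t.}\quad&f-\gamma\geqslant c\ \text{ on }\Re^n\\&c\in\mathcal C(K).\end{aligned}$$

The second is the Shor relaxation of all the constraints $c\geqslant0$, written in terms of $Y=X-xx^T$:

$$\begin{aligned}\mathrm{SQPK}:\quad\inf\quad&f(x)+\tfrac12\nabla^2f\bullet Y\\ \text{s.t.}\quad&c(x)+\tfrac12\nabla^2c\bullet Y\geqslant0,\quad c\in\mathcal C(K)\\&Y\succeq0.\end{aligned}$$

LEMMA 1. *Both problems have value $v_{\mathrm{DC}}(f,K)$. This value is attained in* DQPK *and is continuous in $f$.*

*Proof.* Let $f=g-h$ as in (1), and let $x^*$ minimize $g$ over $K$. Then

$$c(x)=\nabla g(x^*)^T(x-x^*)+\max_Kh-h(x),\qquad\gamma=g(x^*)-\max_Kh$$

are feasible in DQPK. Conversely, if $(\gamma,c)$ is feasible, then $g=f-c$ is bounded below and therefore convex. Together with $h=-c$ it gives a bound of at least $\gamma$ in (1). The value is attained because $0\leqslant c(x_0)\leqslant f(x_0)-\gamma$. It is finite and concave in $f$, and hence continuous.

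Let $\mathcal D$ be the cone of sums $c+q$, where $c\in\mathcal C(K)$ and $q$ is a quadratic that is nonnegative on $\Re^n$. By the above, $\mathcal D=\{f\mid v_{\mathrm{DC}}(f,K)\geqslant0\}$, so $\mathcal D$ is closed. Every linear functional $\Lambda$ on quadratics with $\Lambda(1)=1$ has the form $\Lambda(q)=q(x)+\frac12\nabla^2q\bullet Y$. The pair $(x,Y)$ is feasible in SQPK precisely when $\Lambda\geqslant0$ on $\mathcal D$, and in that case $\Lambda(f)\geqslant v_{\mathrm{DC}}(f,K)$.

If $\gamma>v_{\mathrm{DC}}(f,K)$, then some linear functional is nonnegative on $\mathcal D$ and negative at $f-\gamma$. After adding a small positive multiple of evaluation at $x_0$, we can scale it so that $\Lambda(1)=1$. This gives a feasible point of SQPK with value less than $\gamma$. □

Call $c\in\mathcal C(K)$ a *minorant* of $f$ if $c\leqslant f$ on $\Re^n$. By Lemma 1, $v_{\mathrm{DC}}(f,K)\geqslant0$ if and only if $f$ has a minorant. For an ellipsoid $K=\{x\mid c(x)\geqslant0\}$, with $c$ a concave quadratic, the S-lemma [11] states that every quadratic that is nonnegative on $K$ has a minorant $\mu c$ with $\mu\geqslant0$. Thus ellipsoids are exact.

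Continuity also shows that exactness for all objectives of inertia $(n_+,n_-)$, where $n_++n_-\leqslant n$, implies exactness for every componentwise smaller inertia.

LEMMA 2. *If $\pi:\Re^n\to\Re^m$ is a surjective affine map and $f$ is a quadratic on $\Re^m$, then $v_{\mathrm{DC}}(f\circ\pi,K)=v_{\mathrm{DC}}(f,\pi K)$.*

*Proof.* If $(\gamma,c)$ is feasible in DQPK for $(f,\pi K)$, then $(\gamma,c\circ\pi)$ is feasible for $(f\circ\pi,K)$. Conversely, let $(\gamma,c)$ be feasible for $(f\circ\pi,K)$, and put $\bar c(y)=\sup\{c(x)\mid\pi x=y\}$. Then $\bar c\leqslant f-\gamma$, and $\bar c\geqslant0$ on $\pi K$. An everywhere finite partial supremum of a concave quadratic is again a concave quadratic, given by a Schur complement. Hence $\bar c\in\mathcal C(\pi K)$. □

In particular, exactness is an affine invariant. Applied to the map from a simplex onto a polytope, Lemma 2 also shows that the two d.c. bounds for polytopes in [1, Section 4] coincide, so our results apply to both.

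A *chord* of $K$ is its intersection with a line that meets its interior. We say that $K$ has the *chord property* if for every chord some nonzero $c\in\mathcal C(K)$ vanishes at both endpoints. The second half of the next proof adapts a familiar rank-one argument for the trust-region subproblem; see for example [13].

LEMMA 3. *$K$ is exact for all objectives with at most one negative eigenvalue if and only if $K$ has the chord property.*

*Proof.* Assume exactness for these objectives. Choose affine coordinates $(t,u)\in\Re\times\Re^{n-1}$ in which a given chord is $[0,1]\times\{0\}$. For every $\epsilon>0$, compactness gives an $M>0$ such that $t(1-t)+\epsilon+M\|u\|^2\geqslant0$ on $K$. This quadratic has a minorant $c_\epsilon$. As $\epsilon\to0$ the minorants remain bounded at the midpoint of the chord, so they have a limit point $c\in\mathcal C(K)$. It satisfies $c(t,0)\leqslant t(1-t)$ for all real $t$. Thus $c$ is nonzero and vanishes at both endpoints.

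Now assume the chord property. Suppose that $f$ has at most one negative eigenvalue, that $\min_Kf=0$, and that SQPK has a feasible point $(x,Y)$ of negative value. The affine members of $\mathcal C(K)$ force $x\in K$. Since SQPK is a convex problem in $(x,X)$, moving slightly towards $(x_0,x_0x_0^T)$ allows us to assume that $x$ is interior.

The matrix $Y^{1/2}\nabla^2f\,Y^{1/2}$ has negative trace, and so has exactly one negative eigenvalue. Let $w$ be a corresponding unit eigenvector, and put $d=Y^{1/2}w$. Then

$$dd^T\preceq Y,\qquad d^T\nabla^2f\,d\leqslant\nabla^2f\bullet Y<0.$$

Let $a=x-\alpha d$ and $a'=x+\beta d$, with $\alpha,\beta>0$, be the endpoints of the chord through $x$ in direction $d$. Every quadratic $q$ satisfies

$$\frac{\beta q(a)+\alpha q(a')}{\alpha+\beta}=q(x)+\frac{\alpha\beta}{2}\,d^T\nabla^2q\,d.\tag{3}$$

Take a nonzero $c\in\mathcal C(K)$ with $c(a)=c(a')=0$. Feasibility, concavity and (3) give

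$$0\leqslant c(x)+\tfrac12\nabla^2c\bullet Y\leqslant c(x)+\tfrac12d^T\nabla^2c\,d=c(x)\Big(1-\frac1{\alpha\beta}\Big),$$

so $\alpha\beta\geqslant1$. For $q=f$ the right side of (3) is therefore at most $f(x)+\frac12\nabla^2f\bullet Y<0$. The left side is nonnegative, a contradiction. □

## 3. The Boundary of an Exact Body

We next show that an exact body can have neither corners nor flat directions. For $d\neq0$, let $a_d$ be the point where the ray from $x_0$ in direction $d$ leaves $K$. If a concave quadratic $c$ vanishes on a line with direction $d$, then $\nabla^2c\,d=0$. The derivative $d^T\nabla c$ is then constant, and must be zero. Therefore

$$c(a_d)=c(x_0)>0\quad\text{if }c\in\mathcal C(K)\setminus\{0\}\text{ vanishes on a line with direction }d.\tag{4}$$

The main step in the following proof is to obtain from exactness a quadric that encloses $K$ and agrees with its boundary to second order at a given point.

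LEMMA 4. *Let $K\subset\Re^n$ be exact, where $n\geqslant2$. Near each of its points, $\partial K$ is the graph of a $C^{2,1}$ function $\phi$ with positive definite Hessian on an open ball $U\subset\Re^{n-1}$. At almost every point of $U$ there is a vector $b$ such that*

$$\phi_{ijk}=\phi_{ij}b_k+\phi_{jk}b_i+\phi_{ki}b_j\quad\text{for all }i,j,k.\tag{5}$$

*Proof.* By Lemma 3, $K$ has the chord property. We first show that $K$ is strictly convex. Suppose that $a\in\partial K$ and $a\pm d\in K$, with $d\neq0$. The segment $[a,a_d]$ meets the open segment between $a+d$ and $x_0$, so it is a chord. Any $c\in\mathcal C(K)$ with $c(a)=0$ vanishes at $a\pm d$ by concavity, and hence on the line through these points. Then (4) contradicts the chord property. Thus $K$ is strictly convex, and any two distinct boundary points span a chord.

Choose orthonormal coordinates $(\xi,\eta)\in\Re^{n-1}\times\Re$ with $x_0=0$ and with a given boundary point on the negative $\eta$-axis. On a small ball $U$ about the origin, the function $\phi(\xi)=\min\{\eta\mid(\xi,\eta)\in K\}$ is convex and Lipschitz. Below, $L$ denotes constants that depend only on $K$ and this chart.

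Let $a,a'$ be distinct points of the graph at which $\phi$ is differentiable. Take $c\in\mathcal C(K)$ with $c(a)=c(a')=0$ and $c(x_0)=1$. Concavity gives $\nabla c(a)^T(x_0-a)\geqslant1$. Hence $\nabla c(a)$ is an inner normal of length at least $1/\operatorname{diam}K$, and the same holds at $a'$. The coefficients of $c$ are bounded, so $\|\nabla c(a)-\nabla c(a')\|\leqslant L\|a-a'\|$. The unit normals, and with them the bounded gradients of $\phi$, therefore satisfy a Lipschitz condition on a set of full measure. It follows that $\phi$ is $C^{1,1}$.

By Rademacher's theorem, $\nabla\phi$ is differentiable at almost every $\zeta\in U$. Fix such a point, put $H=\nabla^2\phi(\zeta)$, and introduce the affine coordinates

$$u=\xi-\zeta,\qquad y=\eta-\phi(\zeta)-\nabla\phi(\zeta)^Tu.$$

The graph becomes $y=R(u)$, where

$$R(u)=\phi(\zeta+u)-\phi(\zeta)-\nabla\phi(\zeta)^Tu=\tfrac12u^THu+o(\|u\|^2)$$

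and $0\leqslant R(u)\leqslant L\|u\|^2$. For $\epsilon,M>0$ the quadratic

$$f=y-\tfrac12u^THu+\epsilon\|u\|^2+My^2$$

is nonnegative on $K$ in a neighborhood of the new origin that does not depend on $M$. On the rest of $K$, strict convexity bounds $y$ away from zero. So $f\geqslant0$ on $K$ for large $M$, and $f$ has a minorant $c_\epsilon$.

The nonnegative function $f-c_\epsilon$ vanishes at the origin, so the affine part of $c_\epsilon$ is $y$. By concavity $c_\epsilon\leqslant y$, which bounds $c_\epsilon(x_0)$ independently of $\epsilon$, $M$ and $\zeta$. The coordinate changes are uniformly bounded shears. Letting $\epsilon\to0$ along a subsequence, we obtain

$$c=y-\tfrac12u^TH'u-y\,b^Tu-\mu y^2\in\mathcal C(K),\qquad\|b\|\leqslant L,\quad\mu\geqslant0.$$

The inequalities $c_\epsilon\leqslant f$ on the hyperplane $y=0$ give $H'\succeq H$. Nonnegativity of $c$ on the graph gives $H'\preceq H$. Thus $H'=H$, and

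$$R(u)-\tfrac12u^THu\ \geqslant\ R(u)\,b^Tu\ \geqslant\ -L\|u\|^3\qquad(\zeta+u\in U).\tag{6}$$

The left side of (6) is linear in $\phi$ and commutes with translation. The outer inequality therefore also holds, for small $u$, for mollifications of $\phi$ on smaller balls. For a smooth function, applying it to $\pm tu$ and letting $t\downarrow0$ bounds the absolute value of the third derivative in direction $u$ by $6L\|u\|^3$. The mollifications thus have uniformly bounded third derivatives, and $\phi$ is $C^{2,1}$.

At almost every $\zeta$ the Hessian is differentiable. There the first inequality in (6) yields

$$\tfrac16\sum_{i,j,k}\phi_{ijk}u_iu_ju_k\geqslant\tfrac12(u^THu)(b^Tu)\quad\text{for all }u.$$

Both sides are odd in $u$, so equality holds. This is (5).

Finally, suppose that $Hd=0$ at some $\zeta\in U$, with $d\neq0$. In the coordinates $(u,y)$, every nonzero $c\in\mathcal C(K)$ that vanishes at the origin can be scaled to have affine part $y$. As above, $c(u,0)=-\frac12u^TH'u$ with $0\preceq H'\preceq H$. So $c$ vanishes on the line spanned by $(d,0)$. By (4), the chord property fails for the chord from the origin to $a_{(d,0)}$, a contradiction. □

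## 4. One Negative Eigenvalue

We begin in the plane. The support function of an oval is $C^2$ away from the origin, and at a unit vector $z$ its Hessian has the nonzero eigenvalue $1/\kappa(z)$ [12, Section 2.5]. By homogeneity, for linearly independent $z$ and $w$,

$$\frac{d^2}{ds^2}\,\sigma_K(z+sw)=\frac{\det(z,w)^2}{p(z+sw)^3}.\tag{7}$$

It follows that an affine change of coordinates composes $p$ with a linear map and multiplies it by a positive constant. In particular, elliptic type is an affine invariant.

LEMMA 5. *A convex body $K\subset\Re^2$ is exact if and only if it is of elliptic type.*

*Proof.* By Lemma 4 we may assume that $K$ is an oval. A quadratic on $\Re^2$ with two negative eigenvalues is concave, so by Lemma 3 exactness is equivalent to the chord property.

Consider a chord $[a,a']$. If the tangents at its endpoints are parallel, the product of the two supporting affine functions is a suitable member of $\mathcal C(K)$. Otherwise choose affine coordinates $(t,y)$ in which $a=(-1,\frac12)$, $a'=(1,\frac12)$, and the tangents meet at $(0,-\frac12)$. The outer normals at $a$ and $a'$ are then $(-1,-1)$ and $(1,-1)$.

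A nonzero $c\in\mathcal C(K)$ that vanishes at $a$ and $a'$ can be scaled to equal $\frac12(1-t^2)$ on the line $y=\frac12$. Then $c=y-\frac12t^2+(y-\frac12)\ell$ with $\ell$ affine. Since $\nabla c$ is normal to $K$ at $a$ and $a'$, the function $\ell$ vanishes at both points. Hence

$$c=y-\tfrac12t^2-\mu\big(y-\tfrac12\big)^2,$$

where $\mu\geqslant0$ by concavity. So a suitable $c$ exists if and only if $K\subseteq\{y\geqslant\frac12t^2\}$. Equivalently, the function

$$D(s)=\tfrac12s^2-\sigma_K(s,-1)$$

must be nonnegative on $\Re$. By construction and (7),

$$D(\pm1)=D'(\pm1)=0,\qquad D''(s)=1-p(s,-1)^{-3}.$$

Rolle's theorem shows that $D''$ has at least two zeros in $(-1,1)$.

Suppose that $p$ is convex. If $p(s,-1)\geqslant1$ for all $s$, then $D$ is convex and hence nonnegative. Otherwise the convex function $p(s,-1)-1$ takes a negative value and so has at most two zeros. These must be two points $s_1<s_2$ of $(-1,1)$. Then $D$ is convex on $(-\infty,s_1]$ and on $[s_2,\infty)$, and has a double zero in each of these intervals. It is therefore nonnegative on both. On $[s_1,s_2]$ it is concave, with nonnegative values at the endpoints. Thus $D\geqslant0$, and the chord property holds.

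Conversely, assume the chord property. Given linearly independent $z,z'$, apply the normalization above to the boundary points with these outer normals. From $D\geqslant0$ we get $D''(\pm1)\geqslant0$, so $p(\pm1,-1)\geqslant1$. On the other hand, $p(s,-1)=1$ for some $s\in(-1,1)$. By homogeneity, the linear function $\ell$ that agrees with $p$ at $z$ and $z'$ satisfies $\ell\geqslant p$ somewhere on the open segment $(z,z')$.

If $p>\ell$ at any point of that segment, the endpoints of a maximal open subsegment on which $p>\ell$ would violate this conclusion. So $p$ is convex on every line missing the origin, and by continuity on $\Re^2$. □

Projections carry this result to all dimensions.

THEOREM 1. *Let $K\subset\Re^n$ be a convex body, where $n\geqslant2$, and let $1\leqslant n_+\leqslant n-1$. The following are equivalent.*

(a) *$K$ is exact for all objectives of inertia $(n_+,1)$.*

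(b) *Every orthogonal projection of $K$ onto a plane is of elliptic type.*

(c) *$K$ has the chord property.*

(d) *$K$ is exact for all objectives with at most one negative eigenvalue.*

*Proof.* Under (a), $K$ is exact for inertia $(1,1)$. By Lemma 2 so is each planar projection. All other quadratics on a plane are convex or concave, so these projections are exact, and Lemma 5 gives (b).

Assume (b), and let $[a,a']$ be a chord. Let $\pi$ be the orthogonal projection onto a two-dimensional subspace containing an outer normal at $a$ and an outer normal at $a'$. Then $\pi a$ and $\pi a'$ lie on the boundary of $\pi K$ and their midpoint lies in its interior, so they span a chord. By Lemmas 5 and 3, some nonzero $c\in\mathcal C(\pi K)$ vanishes at both. The function $c\circ\pi$ establishes (c).

Lemma 3 shows that (c) implies (d), and (d) includes (a). □

## 5. Two or More Negative Eigenvalues

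For $n=2$, equation (5) is no restriction, since it can always be solved for $b$. For $n=3$ it is the vanishing of the cubic form in the Maschke–Pick–Berwald theorem. The classical proof of that theorem uses more derivatives than Lemma 4 provides. We obtain them by showing that a rescaled Hessian is a Killing tensor of the flat metric.

LEMMA 6. *An exact convex body $K\subset\Re^3$ is an ellipsoid.*

*Proof.* Take $\phi$ and $U\subset\Re^2$ from Lemma 4, and put $H=\nabla^2\phi$ and $\psi=(\det H)^{-1/4}$. Multiplying (5) by $(H^{-1})_{ij}$ and summing over $i,j$ gives $\nabla\log\det H=4b$. Thus $b=-\nabla\psi/\psi$, and almost everywhere

$$\psi\phi_{ijk}+\phi_{ij}\psi_k+\phi_{jk}\psi_i+\phi_{ki}\psi_j=0.\tag{8}$$

The matrix $G=\psi^3H$ is locally Lipschitz. For each fixed $d$, equation (8) says that the derivative of $d^TGd$ in direction $d$ vanishes almost everywhere. By Fubini's theorem and continuity, $d^TGd$ is constant on every segment in $U$ with that direction. Hence

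$$(\xi-\zeta)^TG(\xi)(\xi-\zeta)=(\xi-\zeta)^TG(\zeta)(\xi-\zeta)\qquad(\xi,\zeta\in U).\tag{9}$$

Given $\xi_0\in U$, fix three points $\zeta\in U$ for which the vectors $\xi_0-\zeta$ are pairwise independent. Then (9) is a system of three linear equations for the entries of $G(\xi)$, with data polynomial in $\xi$. It is nonsingular near $\xi_0$, because a nonzero binary quadratic form cannot vanish in three distinct directions. So $G$ is real analytic. Since $\det G=\psi^2$, the functions $\psi$, $H$ and $\phi$ are real analytic as well.

The rest is the classical computation. Differentiate (8) with respect to $\xi_l$, and subtract the same equation with $k$ and $l$ exchanged. This leaves

$$\phi_{jk}\psi_{il}+\phi_{ki}\psi_{jl}=\phi_{jl}\psi_{ik}+\phi_{li}\psi_{jk}.$$

Multiplying by $(H^{-1})_{jk}$ and summing gives $\psi_{il}=\lambda\phi_{il}$, where $\lambda=\frac12H^{-1}\bullet\nabla^2\psi$. Another differentiation gives $\lambda_k\phi_{il}=\lambda_l\phi_{ik}$. Multiplying by $(H^{-1})_{il}$ and summing, we find $2\lambda_k=\lambda_k$. So $\lambda$ is constant, and $\psi=\lambda\phi+\ell$ with $\ell$ affine.

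The left side of (8) is now the general third partial derivative of $\frac12\lambda\phi^2+\ell\phi$. This function is therefore a quadratic $q(\xi)$. The quadratic

$$F(\xi,\eta)=\tfrac12\lambda\eta^2+\ell(\xi)\eta-q(\xi)$$

vanishes on the graph of $\phi$. It is nonzero, because $\partial F/\partial\eta=\psi>0$ there.

We have shown that every chart from Lemma 4 is analytic. Thus $\partial K$ is a connected analytic surface, and $F$ vanishes on all of it. Choose an interior point at which $F\neq0$, and change the sign of $F$ if necessary so that it is positive there. On each line through this point, $F$ vanishes at both ends of the chord. It is therefore strictly concave on the line and nonnegative precisely on the chord. Hence $F$ is strictly concave and $K=\{x\mid F(x)\geqslant0\}$. □

THEOREM 2. *Let $K\subset\Re^n$ be a convex body, and let $n_+\geqslant1$, $n_-\geqslant2$ and $n_++n_-\leqslant n$. Then $K$ is exact for all objectives of inertia $(n_+,n_-)$ if and only if $K$ is an ellipsoid. In particular, for $n\geqslant3$ the exact bodies are the ellipsoids.*

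*Proof.* We have seen that ellipsoids are exact. Conversely, the hypothesis gives exactness for the inertias $(1,2)$ and $(1,1)$. By Theorem 1, $K$ is then exact for all objectives with at most one negative eigenvalue. A quadratic on $\Re^3$ is concave, or has at most one negative eigenvalue, or has inertia $(1,2)$. By Lemmas 2 and 6, every three-dimensional orthogonal projection of $K$ is therefore an ellipsoid.

Thus on each three-dimensional subspace, $\sigma_K$ is the sum of a linear function and a Euclidean norm. It follows that the odd part of $\sigma_K$ is linear on $\Re^n$, and that its even part is a norm satisfying the parallelogram law. Hence $\sigma_K$ is the support function of an ellipsoid. □

COROLLARY 1. *Let $K=\{x\mid q(x)\leqslant0\text{ for all }q\in\mathcal Q\}$ be a convex body in $\Re^n$, where $n\geqslant3$ and $\mathcal Q$ is any family of convex quadratics. If the Shor relaxation of this description has value $\min_Kf$ for every $f$ of inertia $(1,2)$, then $K$ is an ellipsoid.*

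*Proof.* The relaxation uses a subset of the constraints of SQPK, so its value is at most $v_{\mathrm{DC}}(f,K)$. Apply Theorem 2. □

## 6. Examples

Condition (b) of Theorem 1 is easy to test when $\sigma_K$ is $C^4$ on the unit sphere. Restrict $\sigma_K$ to a great circle parametrized by angle. Then $\rho=\sigma_K+\sigma_K''$ is the radius of curvature of the corresponding projection, and $p=\rho^{-1/3}$ on the circle. Convexity of $p$ on the plane is equivalent to $p+p''\geqslant0$, so the condition is

$$\rho>0,\qquad9\rho^2+4(\rho')^2-3\rho\rho''\geqslant0\tag{10}$$

on every great circle. A ball satisfies (10) strictly. Consequently every body whose support function is sufficiently $C^4$-close to that of a ball is exact for all objectives with one negative eigenvalue. For $n\geqslant3$, each such body other than an ellipsoid has a gap for some objective of inertia $(1,2)$.

For an explicit threshold, take the planar bodies of constant width with support function $1+\epsilon\cos3\theta$, where $|\epsilon|<\frac18$. With $\tau=-8\epsilon$, the second expression in (10) equals $9(1+5\tau\cos3\theta+4\tau^2)$. These bodies are therefore exact if and only if $|\epsilon|\leqslant\frac1{32}$.

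The example in [1] is $f=2x_1x_2$ on the triangle $\{x\in\Re^3_+\mid x_1+x_2+x_3=1\}$, where the minimum is $0$ and the d.c. bound is $-\frac18$. Round off each corner with the parabolic arc tangent to the two adjacent sides at their midpoints. By (7), $p$ is linear on the normals of a parabolic arc. By symmetry, $p$ is then a positive multiple of $\max_iw_i^Tz$, where $w_1,w_2,w_3$ are the vectors from the centroid to the vertices. This function is convex, so the rounding removes the gap for *every* quadratic objective. For the original objective the certificate is

$$2x_1x_2=\tfrac12\big(x_1+x_2-\tfrac12\big)^2+\tfrac12\big[x_1+x_2-\tfrac14-(x_1-x_2)^2\big],$$

in which the bracket defines one of the three parabolas.

Without rounding, the strict separation found in [1] occurs on every polytope $P$ of dimension at least two. Let $\ell_1\geqslant0$ and $\ell_2\geqslant0$ define two nonparallel facets, and put $f=\ell_1\ell_2$, so that $\min_Pf=0$. Expressed in weights on the vertices of $P$, this is a quadratic form with a nonnegative matrix. The vertex-based copositive bound of [1, Section 4] is therefore exact. A minorant of $f$ would vanish on both facet hyperplanes, and by the argument preceding (4) it would be identically zero. Since $f$ takes negative values outside $P$, it has no minorant, and $v_{\mathrm{DC}}(f,P)<0$.
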